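# Why Adam Tolerates Block Heterogeneity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic with block-diagonal Hessian, Adam with $\beta_1=0$ and $\beta_2=1$ converges at a rate set by the condition numbers $\kappa_l$ of the blocks. Zhang et al. [1] proved this with complexity $\tilde{\mathcal O}(r\max_l\kappa_l)$, where $r$ measures the spread of the initial gradient. We give a proof of a few lines from two facts: (i) every learning rate is within a factor $\sqrt r$ of the inverse top eigenvalue of its block; (ii) multiplying this comparison on both sides by the square root of the Hessian bounds the iteration matrix. With the same assumptions and step size, the shorter proof gives the better complexity $\tilde{\mathcal O}(\sqrt r\max_l\kappa_l)$, which we show is tight.

## 1 Introduction

Zhang et al. [1] observed that the parameter blocks of a Transformer have very different Hessian spectra. They proposed this *block heterogeneity* as one reason why Adam [2] outperforms SGD. Their main theorem concerns a quadratic model. There, gradient descent (GD) pays for the condition number of the whole Hessian, while Adam pays only for the worst block, times a factor $r$ that depends on the initialization.

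Two features of that theorem invite another look. **First,** its proof goes through a quotient of quadratic forms and the norm of a nonsymmetric product of four matrices, which obscures why the scales of the blocks cancel. **Second,** the authors ask whether $r$ can be improved, and expect this to be hard without more structure in the blocks.

Our contributions are the following.

- **A short proof of a stronger bound.** We prove the theorem from one comparison between diagonal matrices, and obtain $\sqrt r$ in place of $r$ (Theorem 1). The complete proof is Appendix B.1. It needs no linear algebra beyond the spectral theorem and quotes no convergence result.
- **Two complements.** The new rate is attained (Proposition 1), and the proof also covers near-block-diagonal Hessians (Proposition 2). Theorem 1 depends on neither result.

We do *not* claim a new technique. The change of variables we use is classical for linear iterations, and Das et al. [3] have applied it to a variant of Adam. Our point is that, once each block is normalized by its top eigenvalue, nothing else is needed. Appendix A discusses earlier work.

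## 2 Problem Settings and the Existing Proof

### 2.1 Problem Settings

**Notations.** For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The objective is

$$
\mathcal L(w)=\tfrac12 w^THw-h^Tw,\qquad H=\operatorname{diag}(H_1,\dots,H_L),\qquad w,h\in\mathbb R^d,
$$

where each $H_l\in\mathbb R^{d_l\times d_l}$ is symmetric positive definite. The minimizer is $w^*=H^{-1}h$ and the minimum is $\mathcal L^*$. The eigenvalues of $H_l$ are $\lambda_{l,1}\ge\dots\ge\lambda_{l,d_l}$. We put $\kappa_l=\lambda_{l,1}/\lambda_{l,d_l}$ and $\kappa_{\max}=\max_l\kappa_l$. Complexity $\tilde{\mathcal O}(C)$ means that $\mathcal O(C\log(1/\epsilon))$ steps shrink $\mathcal L-\mathcal L^*$ by a factor $\epsilon$.

**Setups.** Let $g=\nabla\mathcal L(w^0)=Hw^0-h$, and let $g_{l,i}$ be its $i$-th entry in block $l$. As in [1], Adam with $\beta_1=0$ and $\beta_2=1$ is the iteration

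$$
w^{t+1}=w^t-\eta D^{-1}(Hw^t-h),\qquad D=\operatorname{diag}(|g|). \tag{1}
$$

The constants of [1] are $C_{l,1}=\min_i|g_{l,i}|/\lambda_{l,1}$ and $C_{l,2}=\max_i|g_{l,i}|/\lambda_{l,1}$. Only their extremes matter:

$$
a=\min_l C_{l,1},\qquad b=\max_l C_{l,2},\qquad r=b^2/a^2. \tag{2}
$$

**Assumption 1.** (Random initialization.) The law of $w^0$ gives probability zero to every Lebesgue-null set.

Theorem 1 of [1] asserts that under Assumption 1, with $\eta=a$, almost surely

$$
\mathcal L(w^{t+1})-\mathcal L^*\le\max_l\Big(1-\frac1{r\kappa_l}\Big)\big(\mathcal L(w^t)-\mathcal L^*\big)\qquad\text{for all }t\ge0. \tag{3}
$$

**Remark: a misprint in the step size.** The statement in [1] prints $\eta=\min_l 1/C_{l,1}$, whereas its proof uses $\eta=\min_l C_{l,1}=a$. The second is the intended value, since (3) is false with the first. To see this, take $\mathcal L(w)=w^2/2$ with $w^0$ uniform on $(0,1/2)$. The printed step gives $w^{t+1}=(1-(w^0)^{-2})\,w^t$, which diverges. We therefore use $\eta=a$.

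### 2.2 The Existing Proof Pays for the Preconditioner Twice

The proof in [1] follows a framework of Sun and Ye [4]. In each block, it rewrites both the remaining loss and the one-step decrease as quadratic forms in the step $w_l^t-w_l^{t+1}$. It bounds their quotient by

$$
\Big\|\frac1{\eta^2}\Big(\frac2\eta D_l-H_l\Big)^{-1}D_l\,H_l^{-1}D_l\Big\|,
$$

where $D_l$ is the $l$-th block of $D$. It then estimates the four factors separately, converts the quotient into a contraction, and sums over the blocks.

Each of the two copies of $D_l/\eta$ costs a factor $b/a$, which is how $r=(b/a)^2$ arises. The update (1) contains $D$ only once. This suggests bounding the update itself.

## 3 Main Results

### 3.1 Adam's Learning Rates Cancel the Scale of Each Block

With $\eta=a$, coordinate $(l,i)$ has learning rate $a/|g_{l,i}|$. The definitions (2) can thus be read as follows.

> **Observation 1:** Every learning rate in block $l$ lies between $1/(\sqrt r\,\lambda_{l,1})$ and $1/\lambda_{l,1}$.

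Up to a factor $\sqrt r$, Adam therefore sees the normalized blocks $H_l/\lambda_{l,1}$. Their eigenvalues lie in $[1/\kappa_{\max},1]$, however different the original scales were. This gives the theorem.

**Theorem 1.** (Upper bound for Adam.) *Under Assumption 1, run (1) with $\eta=\min_l C_{l,1}$. With probability one, the iteration is well defined and*

$$
\mathcal L(w^{t+1})-\mathcal L^*\le\Big(1-\frac1{\sqrt r\,\kappa_{\max}}\Big)^2\big(\mathcal L(w^t)-\mathcal L^*\big)\qquad\text{for all }t\ge0. \tag{4}
$$

*In particular, (3) holds.*

All proofs are in Appendix B. The proof of Theorem 1 treats all blocks at once. It has no formula for the one-step decrease, no quotient of quadratic forms, and no norm of a nonsymmetric matrix.

As an illustration, Case 3 of [1] has block spectra $\{1,2,3\}$, $\{99,100,101\}$ and $\{4998,4999,5000\}$. Thus $\kappa_{\max}=3$, while GD faces condition number $5000$. The simulations in [1] find $r\le1000$ in at least two thirds of the trials. At $r=1000$, the coefficient $r\kappa_{\max}$ equals $3000$, whereas $\sqrt r\,\kappa_{\max}<95$.

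### 3.2 The Factor $\sqrt r$ Cannot Be Improved

**Proposition 1.** (Lower bound for Adam.) *Fix any $\lambda_{l,1}>0$ and $\kappa_l\ge1$ for $l=1,\dots,L$. Let $H_l=\lambda_{l,1}\operatorname{diag}(1,1/\kappa_l)$ and $h=0$. There is an open set $U$ of initial points, on which $r$ takes every value in $(1,\infty)$, with the following property. For each $w^0\in U$ there is $c>0$ such that, with $K=\sqrt r\,\kappa_{\max}$ and for all $t\ge0$,*

$$
\frac{\mathcal L(w^t)-\mathcal L^*}{\mathcal L(w^0)-\mathcal L^*}\ \ge\
\begin{cases}
c\,\big(1-\frac1K\big)^{2t}&\text{for }\eta=a,\\[4pt]
c\,\big(1-\frac2{K+1}\big)^{2t}&\text{for every constant }\eta.
\end{cases}
$$

A standard Gaussian initialization lands in $U$ with positive probability. By the first bound, no smaller factor can replace the one in (4) at any point of $U$. By the second, every constant step size needs at least $\frac{K-1}{4}\log(c/\epsilon)$ steps to reach relative error $\epsilon$.

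This answers the question of [1] for bounds in terms of $r$ and the $\kappa_l$. Without any structure in the blocks, $r$ can be lowered to $\sqrt r$, and no further.

### 3.3 The Same Proof Handles Near-Block-Diagonal Hessians

The Hessians that motivate [1] are only approximately block diagonal. Our proof uses the block structure in a single line, so it adapts easily.

**Proposition 2.** (Coupled blocks.) *Let $H$ be symmetric positive definite with diagonal blocks $H_l$, and let $B=\operatorname{diag}(H_1,\dots,H_L)$. Suppose that $(1-\delta)B\preceq H\preceq(1+\delta)B$ for some $0\le\delta<1$. Define $a$, $r$ and $\kappa_{\max}$ as before, from the $H_l$ and $g=Hw^0-h$. Under Assumption 1 and with $\eta=a$, inequality (4) holds almost surely with its factor replaced by*

$$
\Big(1-\frac{1-\delta}{\sqrt r\,\kappa_{\max}}\Big)^2 .
$$

## 4 Conclusion

The blockwise rate of Adam on quadratics follows from comparing its learning rates with the inverse top eigenvalues of the blocks. This comparison shortens the proof in [1], gives the exact worst-case contraction factor, and tolerates coupling between blocks. Like the original theorem, our results concern the fixed preconditioner $\beta_2=1$ and make no claim about $\beta_2<1$.

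## Appendix A. Related Works

**Adam on block-diagonal quadratics.** The model, the constant $r$ and the bound (3) are due to Zhang et al. [1]. So is the null-set argument showing that $D$ is invertible. Theirs is the only earlier proof of (3) that we know. The thesis summary [5] presents the blockwise rate again but omits proofs, and we have not consulted the full thesis. Using one learning rate per Hessian block, our point of comparison in Observation 1, is the design principle of Adam-mini [6].

**Adam as a preconditioner.** The closest argument to ours is that of Das et al. [3, Section 4.1]. They study a variant of Adam whose preconditioner changes with time. They pass to coordinates in which the loss is a squared norm and the iteration matrix is symmetric, and they cancel the diagonal of the Hessian against the preconditioner. We use the same coordinates, up to a rotation, but cancel the top eigenvalues of the blocks. Their bounds involve the dimension and the Jacobi-scaled condition number, rather than $r$ and the $\kappa_l$.

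**Fixed preconditioners.** Iteration (1) is a preconditioned Richardson iteration. Analyzing such iterations through their extreme eigenvalues is classical [7]. The balancing of two eigenvalues in Proposition 1 is also classical, and [1] uses it for GD. Another standard route is to rescale the variables and then combine the descent lemma with the Polyak–Łojasiewicz inequality [8, 9]. Applied here, that route needs the same eigenvalue bounds as our proof, followed by those two inequalities. It yields (4) without the square.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

No row of $H$ is zero, so each entry of $g=Hw^0-h$ vanishes only on an affine hyperplane. By Assumption 1, almost surely $a>0$ and $D$ is invertible.

Let $\Lambda=\operatorname{diag}(\lambda_{1,1}I_{d_1},\dots,\lambda_{L,1}I_{d_L})$. By (2), we have $a\lambda_{l,1}\le|g_{l,i}|\le b\lambda_{l,1}$. Since $\eta=a$, comparing diagonal entries gives

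$$
\frac1{\sqrt r}\,\Lambda^{-1}\preceq\eta D^{-1}\preceq\Lambda^{-1}. \tag{5}
$$

Put $z^t=H^{1/2}(w^t-w^*)$ and $M=H^{1/2}(\eta D^{-1})H^{1/2}$. Since $h=Hw^*$, the loss and the update (1) become

$$
\mathcal L(w^t)-\mathcal L^*=\tfrac12\|z^t\|^2,\qquad z^{t+1}=(I-M)z^t. \tag{6}
$$

The matrix $H^{1/2}\Lambda^{-1}H^{1/2}=\operatorname{diag}(H_1/\lambda_{1,1},\dots,H_L/\lambda_{L,1})$ has its eigenvalues in $[1/\kappa_{\max},1]$. Multiplying (5) on the left and right by $H^{1/2}$ therefore gives

$$
\frac1{\sqrt r\,\kappa_{\max}}\,I\preceq M\preceq I .
$$

Hence the symmetric matrix $I-M$ has norm at most $q=1-1/(\sqrt r\,\kappa_{\max})$, and (6) gives (4). Since $r\ge1$ and $\kappa_{\max}\ge1$, we have $q^2\le q\le1-1/(r\kappa_{\max})$, which gives (3). ∎

### B.2 Proof of Proposition 1

Order the blocks so that $\kappa_1=\kappa_{\max}$, and write $u_{l,i}=|g_{l,i}|/\lambda_{l,1}$. Let $U$ be the set of $w^0$ for which $0<u_{1,1}<u_{1,2}$ and every other $u_{l,i}$ lies strictly between these two. On $U$ we have $a=u_{1,1}$ and $b=u_{1,2}$. The map $w^0\mapsto g=Hw^0$ is a linear bijection, so $U$ is open and $r$ takes every value in $(1,\infty)$ on it.

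Fix $w^0\in U$ and write $\eta=sa$. Since $H$ is diagonal, each step of (1) multiplies $w_{1,1}$ by $1-s$ and $w_{1,2}$ by $1-s/K$. Both coordinates start nonzero, and $\mathcal L^*=0$. Let $c>0$ be the smaller of their two shares of $\mathcal L(w^0)$, which does not depend on $s$. Every coordinate contributes a nonnegative amount to the loss, so

$$
\mathcal L(w^t)\ge c\,m^{2t}\,\mathcal L(w^0),\qquad m=\max\{|1-s|,\ |1-s/K|\}.
$$

For $s=1$ we have $m=1-1/K$. For every $s$,

$$
K-1=K(1-s/K)-(1-s)\le(K+1)\,m,
$$

so $m\ge1-2/(K+1)$. ∎

### B.3 Proof of Proposition 2

The proof of Theorem 1 up to and including (6) does not use that $H$ is block diagonal. Let $X=\Lambda^{-1/2}H^{1/2}$. The matrix $H^{1/2}\Lambda^{-1}H^{1/2}=X^TX$ has the same eigenvalues as $XX^T=\Lambda^{-1/2}H\Lambda^{-1/2}$. By hypothesis,

$$
(1-\delta)\,\Lambda^{-1/2}B\Lambda^{-1/2}\preceq XX^T\preceq(1+\delta)\,\Lambda^{-1/2}B\Lambda^{-1/2}.
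$$

The matrix $\Lambda^{-1/2}B\Lambda^{-1/2}$ is block diagonal with blocks $H_l/\lambda_{l,1}$. So the eigenvalues of $X^TX$ lie in $[(1-\delta)/\kappa_{\max},\,1+\delta]$.

Write $K=\sqrt r\,\kappa_{\max}$. Multiplying (5) on the left and right by $H^{1/2}$ now gives

$$
-\delta I\preceq I-M\preceq\Big(1-\frac{1-\delta}{K}\Big)I .
$$

Since $K\ge1$, we have $\delta\le1-(1-\delta)/K$. Thus $\|I-M\|\le1-(1-\delta)/K$, and (6) completes the proof. ∎
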